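# A Short Proof of the Finite-Time Convergence of Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu, Yang, Ye and Wang [2019] state that average-reward actor-critic with a linear critic approaches stationarity at rate $T^{-1/2}$, up to the critic's estimation and approximation errors. We give a short, self-contained proof with explicit constants. The actor is analyzed through one pathwise comparison and one ascent inequality. Both loops of the TD(0) critic are analyzed through one telescoping lemma, which replaces mixing-time windows and Poisson decompositions. The original statement leaves its constant unspecified. Ours depends on the reward range, and a separate example shows that this dependence is necessary.

## 1 Introduction

Actor-critic methods [Konda and Tsitsiklis, 2000] improve a policy by gradient steps [Sutton et al., 2000] whose directions come from a value function learned by temporal differences [Sutton, 1988]. Qiu et al. [2019] gave an early finite-time guarantee for the average reward. Their main result, Theorem 4.6, reads

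$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla J(\theta_t)\|^2\le C\left[\frac{\rho\Delta+\sigma^2}{\sqrt T}+G_\pi^2(\varepsilon_\mu+\varepsilon_\omega+\mathcal E_{\rm approx})\right].\tag{1}
$$

Here $\Delta$ is the initial optimality gap, $\rho$ the smoothness constant, $\sigma^2$ the gradient variance and $G_\pi$ a bound on the score. The last three quantities are the errors of the critic. They write $\lesssim$ in place of $C$.

Proofs of such results grow long in two places. First, the actor's direction has several sources of bias, which are commonly followed separately [Wu et al., 2020]. Second, the critic's iterates depend on its data. This is usually handled by stepping back one mixing time [Bhandari et al., 2018, Mitra, 2024] or by solving a Poisson equation [Benveniste et al., 1990, Lee and Orabona, 2026].

We shorten both parts. For the actor, we keep the classical argument of Ghadimi and Lan [2013] and collect every bias into one vector, bounded before any expectation is taken. For the critic, where the saving is larger, we expand the current test function into its past increments and apply mixing to each. We use no lemma of Qiu et al. [2019]. A comparison with earlier proofs is in §A.

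**Main Contribution.** **(1)** We prove (1) with the original assumptions, stepsizes and uniform average, and with no logarithmic factor (Theorem 4.6, proved in §B and §E). **(2)** We give a short proof that TD(0) supplies the critic accuracy which that theorem takes as a hypothesis (Theorem 4.3). **(3)** We show that $C$ cannot be an absolute constant, and that our value has the right order in the worst case (Proposition 4.7). The convergence proof does not use this example.

## 2 Background

Consider a Markov decision process with finite state space $\mathcal S$, finite action space $\mathcal A$, transition kernel $\mathbb P(s'\mid s,a)$ and rewards $|r(s,a,s')|\le r_{\max}$. The policy $\pi_\theta(a\mid s)$ is positive and differentiable in $\theta\in\mathbb R^m$. Vector norms are Euclidean.

**Assumption 2.1.** *For every $\theta$, the state chain under $\pi_\theta$ is irreducible and aperiodic.*

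Let $d^\theta$ be its stationary law. Let $\Upsilon_\theta$ be the law of a transition $x=(s,a,s')$ started from $s\sim d^\theta$, and write $\Upsilon_\theta f$ for the mean of $f$ under this law. The average reward, value function and exact TD error are

$$
J(\theta)=\Upsilon_\theta r,\qquad V^\theta(s)=\sum_{k\ge0}\mathbb E\big[r(s_k,a_k,s_{k+1})-J(\theta)\mid s_0=s\big],
$$

$$
\delta^\theta(x)=r(x)-J(\theta)+V^\theta(s')-V^\theta(s).
$$

Splitting off the first term of the series gives the Bellman equation $\mathbb E_{\pi_\theta}[\delta^\theta\mid s]=0$.

Let $J^*$ be the optimal average reward. We use only $\sup_\theta J(\theta)\le J^*\le r_{\max}$, so the optimum may be taken over all policies or over the parameterized ones.

## 3 Actor-Critic Algorithm

The actor tries to follow the direction

$$
g_\theta(x)=\delta^\theta(x)\nabla\log\pi_\theta(a\mid s).
$$

**Theorem 3.1** (Policy Gradient Theorem [Sutton et al., 2000])**.** *For every $\theta$, $\nabla J(\theta)=\Upsilon_\theta g_\theta$.*

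A proof is included in §B. The critic replaces $V^\theta(s)$ by $\phi(s)^\top\omega$, where $\phi:\mathcal S\to\mathbb R^n$. Define

$$
A_\theta=\Upsilon_\theta\big[\phi(s)(\phi(s)-\phi(s'))^\top\big],\qquad b_\theta=\Upsilon_\theta\big[(r-J(\theta))\phi(s)\big].
$$

Of the conditions that Qiu et al. [2019] place on the features, we need the following two.

**Assumption 3.2.** *For all $s$ and $\theta$, $\|\phi(s)\|\le1$ and $\lambda_{\min}(A_\theta+A_\theta^\top)\ge\overline\lambda>0$.*

The critic's targets are $J(\theta)$ and $\omega^*(\theta)=A_\theta^{-1}b_\theta$. The approximation error is any number $\mathcal E_{\rm approx}$ such that

$$
\sum_{s}\big(V^\theta(s)-\phi(s)^\top\omega^*(\theta)\big)^2\le\mathcal E_{\rm approx}\quad\text{for all }\theta.
$$

### 3.1 Actor Step

**Algorithm 1** (Actor-Critic)**.** Choose $\theta_0$, possibly at random. For $t=0,\dots,T-1$:

1. Obtain estimates $(\widehat\mu_t,\widehat\omega_t)$ of $(J(\theta_t),\omega^*(\theta_t))$ from any policy evaluation method.
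2. Restart, and draw $X_t=(s_t,a_t,s_t')$ whose law given $\theta_t$ is $\Upsilon_{\theta_t}$.
3. Set $\delta_t=r(X_t)-\widehat\mu_t+(\phi(s'_t)-\phi(s_t))^\top\widehat\omega_t$.
4. Set $\theta_{t+1}=\theta_t+\beta_t\delta_t\nabla\log\pi_{\theta_t}(a_t\mid s_t)$.

Step 2 spells out the restart sampling of Qiu et al. [2019]. Wu et al. [2020] read it in the same way.

### 3.2 Critic Step

Let $\kappa=\max\{2/\overline\lambda,1\}$, and let $\Pi_\Omega$ be the projection onto $\Omega=\{\omega:\|\omega\|\le4r_{\max}/\overline\lambda\}$. This ball contains $\omega^*=\omega^*(\theta)$, because

$$
\tfrac12\overline\lambda\|\omega^*\|^2\le\omega^{*\top}A_\theta\omega^*=\omega^{*\top}b_\theta\le2r_{\max}\|\omega^*\|.
$$

**Algorithm 2** (TD(0))**.** Each loop reads consecutive transitions $X_0,X_1,\dots$ of $\pi_\theta$, from an arbitrary starting state.

1. From $\mu_0=0$, iterate $\mu_{\ell+1}=\mu_\ell+\frac{r(X_\ell)-\mu_\ell}{\ell+1}$. Return $\overline\mu_L=\frac1L\sum_{\ell=1}^L\mu_\ell$.
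2. Let $h(\omega,x)=[r(x)-\overline\mu_L+(\phi(s')-\phi(s))^\top\omega]\,\phi(s)$. From $\omega_0=0$, iterate $\omega_{k+1}=\Pi_\Omega\big(\omega_k+\frac{\kappa}{k+1}h(\omega_k,X_k)\big)$. Return $\overline\omega_K=\frac1K\sum_{k=1}^K\omega_k$.

Qiu et al. [2019] print the second stepsize as $1/(\ell+1)$, with the index of the first loop. We include the factor $\kappa$ because even the noiseless recursion $z_{k+1}=(1-\frac{\lambda}{k+1})z_k$ decays only like $k^{-\lambda}$ for small $\lambda$. This choice has no bearing on Theorem 4.6, which allows any critic.

## 4 Theoretical Results

We treat the critic first and then the full algorithm.

**Assumption 4.1** (Geometric Mixing)**.** *There are $C_{\rm mix}\ge1$ and $\alpha\in(0,1)$ such that, for all $\theta$, $s_0$ and $k\ge0$, the law of $s_k$ under $\pi_\theta$ is within total variation distance $C_{\rm mix}\alpha^k$ of $d^\theta$.*

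Put $\tau=2C_{\rm mix}/(1-\alpha)\ge2$. Along a trajectory $X_k=(s_k,a_k,s_{k+1})$ of $\pi_\theta$, let $\mathcal F_k$ contain everything observed up to and including $s_k$. The next lemma is our only tool for dependent data.

**Lemma 4.2** (Slowly Varying Test Functions)**.** *Let $f_k$ be bounded, $\mathcal F_k$-measurable random functions from transitions to $\mathbb R$, and let $f_{-1}=0$. Under Assumption 4.1,*

$$
\sum_{k<K}\mathbb E\big[f_k(X_k)-\Upsilon_\theta f_k\big]\le\tau\sum_{k<K}\mathbb E\|f_k-f_{k-1}\|_\infty .
$$

**Theorem 4.3** (Convergence of TD(0))**.** *Under Assumptions 2.1, 3.2 and 4.1, for every $\theta$ and all $K,L\ge1$, Algorithm 2 satisfies*

$$
\mathbb E(\overline\mu_L-J(\theta))^2\le\frac{40\tau r_{\max}^2}{L},
$$

$$
\mathbb E\|\overline\omega_K-\omega^*(\theta)\|^2\le648\tau\kappa^4r_{\max}^2\frac{1+\log K}{K}+4\kappa^2\,\mathbb E(\overline\mu_L-J(\theta))^2 .
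$$

The proofs are in §C and §D. Two features improve on Lemma 4.2 and Theorem 4.3 of Qiu et al. [2019].

- **Logarithms:** The factor $\log^2L$ disappears, and $\log^2K$ becomes $\log K$.
- **Reward error:** It enters the second bound through its mean square, where their bound has the square root of that quantity.

Conditioning on $\theta_t$ and adding the two bounds gives the following.

**Corollary 4.4.** *If Algorithm 1 uses Algorithm 2 with $L=K$, then at each step the two mean-square errors sum to at most $848\tau\kappa^4r_{\max}^2(1+\log K)/K$.*

The remaining hypotheses concern the actor.

**Assumption 4.5.** *For all $\theta,\theta',s,a$: **(1)** $\|\nabla\log\pi_\theta(a\mid s)\|\le G_\pi$; **(2)** $\|\nabla J(\theta)-\nabla J(\theta')\|\le\rho\|\theta-\theta'\|$; **(3)** $\Upsilon_\theta\|g_\theta-\nabla J(\theta)\|^2\le\sigma^2$.*

The main text of Qiu et al. [2019] uses $g_\theta$ without defining it. We take it to be the integrand of their policy gradient formula, as in §3.

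**Theorem 4.6** (Convergence of Actor-Critic)**.** *Let Assumptions 2.1, 3.2 and 4.5 hold. Suppose that for all $t$,*

$$
\mathbb E(\widehat\mu_t-J(\theta_t))^2\le\varepsilon_\mu,\qquad\mathbb E\|\widehat\omega_t-\omega^*(\theta_t)\|^2\le\varepsilon_\omega .
$$

*Let $\beta_t=1/(6\rho\sqrt{t+1})$ and $\Delta=J^*-\mathbb EJ(\theta_0)$. Then for every $T\ge1$, Algorithm 1 satisfies*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2\le\frac{\sigma^2+\min\{24\rho r_{\max},\ 12\rho\Delta+\sigma^2\log T\}}{\sqrt T}+36G_\pi^2(\varepsilon_\mu+\varepsilon_\omega+\mathcal E_{\rm approx}).\tag{2}
$$

*In particular, (1) holds with $C=36+24\rho r_{\max}/\sigma^2$ if $\sigma>0$, and with $C=36$ if $\sigma=0$.*

The proof is in §E.

- **The constant:** $C$ does not depend on $T$, the initialization or the critic's errors. The coefficient of those errors in (2) is absolute.
- **Convergence rate:** By Corollary 4.4, taking $K=L=\lceil\sqrt T\rceil$ gives the bound $\widetilde O(T^{-1/2})+36G_\pi^2\mathcal E_{\rm approx}$. Qiu et al. [2019] take $K$ and $L$ of order $T$ for this rate.

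One might read $\lesssim$ in the original theorem as hiding an absolute constant. Under that reading the statement is false.

**Proposition 4.7** (The Constant Is Not Absolute)**.** *For every sufficiently large $T$ there is an instance with two states and four actions that satisfies all assumptions of Qiu et al. [2019], in which $\rho=1$, $\Delta\le2$, $\varepsilon_\mu=\varepsilon_\omega=\mathcal E_{\rm approx}=0$, the numbers $\sigma,G_\pi,\overline\lambda,C_{\rm mix},\alpha$ are absolute constants, and*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2\ge\frac{\rho r_{\max}}{432\sqrt T},\qquad r_{\max}\ge2\sqrt{\log T}.
$$

On these instances, constructed in §F, both (2) and our value of $C$ are tight up to an absolute factor.

# Supplementary Material

## A Related Work

Our remarks on Qiu et al. [2019] concern the main text of the workshop version. We did not have its supplement, so we compare proofs with the other closest work.

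**Actor.** The shortest earlier route we know is through biased stochastic gradients [Ajalloeian and Stich, 2020]. There one splits the actual update into its conditional mean and centered noise, and bounds each pointwise. We compute neither, and need only one mean-square bound on the distance from the actual update to $g_\theta$. Hence the critic's output need not be bounded, or independent of the actor's sample.

Wu et al. [2020] and Chen and Zhao [2023] treat harder single-loop algorithms and obtain better sample complexities. They also require a Lipschitz score and Markovian bias estimates for the actor.

The individual steps in §E are standard, and the simplification lies in how few are needed. The ascent argument follows Ghadimi and Lan [2013], and the summation by parts follows Zinkevich [2003]. Comparison with the exact TD error also appears in Wu et al. [2020].

**Critic.** The projected recursion in §D follows Bhandari et al. [2018], and its weighted telescoping follows Hazan et al. [2007]. That stable iterates tolerate mixing data is the idea behind Duchi et al. [2012] and Agarwal and Duchi [2013].

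Window arguments choose a lag, bound the drift across it, split the bias into several terms, and treat the initial steps separately. Mitra [2024] gives a streamlined version that also dispenses with projection. The Poisson method introduces an auxiliary solution, a martingale and a remainder. An inequality like Lemma 4.2 follows from that method, so we do not claim the inequality as new. The proof in §C needs none of these devices, and it serves both loops of the critic.

**Other ingredients.** In §B we use the performance-difference derivation of the policy gradient [Cao, 2007]. In §F we borrow from Drori and Shamir [2020] the device of spending each step's noise on a fresh coordinate, where the objective worsens but is flat at the landing point. We add a realization of that device by a policy that starts near the global optimum.

## B Proof of Theorem 3.1

Let $q(s,a)=\mathbb E[\delta^\theta\mid s,a]$. The Bellman equation says $\sum_a\pi_\theta(a\mid s)q(s,a)=0$. Under $\Upsilon_{\theta'}$ the states $s$ and $s'$ have the same law, so

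$$
J(\theta')-J(\theta)=\Upsilon_{\theta'}\delta^\theta=\sum_{s,a}d^{\theta'}(s)\big[\pi_{\theta'}(a\mid s)-\pi_\theta(a\mid s)\big]q(s,a).
$$

As $\theta'\to\theta$, every limit point of $d^{\theta'}$ is stationary for $\pi_\theta$, so $d^{\theta'}\to d^\theta$. Therefore $\nabla J(\theta)=\sum_{s,a}d^\theta(s)\nabla\pi_\theta(a\mid s)\,q(s,a)=\Upsilon_\theta g_\theta$. ∎

## C Proof of Lemma 4.2

Write $f_k=\sum_{j\le k}u_j$, where $u_j=f_j-f_{j-1}$. Given $\mathcal F_j$, the function $u_j$ is fixed, and for $k\ge j$ the law of $X_k$ is within total variation $C_{\rm mix}\alpha^{k-j}$ of $\Upsilon_\theta$. Hence

$$
\mathbb E\big[u_j(X_k)-\Upsilon_\theta u_j\big]\le2C_{\rm mix}\alpha^{k-j}\,\mathbb E\|u_j\|_\infty .
$$

Sum over $0\le j\le k<K$. ∎

## D Proof of Theorem 4.3

We drop $\theta$ from the notation.

**First loop.** Let $\xi=r-J$ and $S_\ell=\sum_{k<\ell}\xi(X_k)$, so that $|\xi|\le2r_{\max}$ and $\mu_\ell-J=S_\ell/\ell$. The functions $f_k=2S_k\xi$ have $\Upsilon f_k=0$ and increments at most $8r_{\max}^2$. By Lemma 4.2,

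$$
\mathbb ES_\ell^2=\sum_{k<\ell}\mathbb E\big[\xi(X_k)^2+f_k(X_k)\big]\le(4+8\tau)r_{\max}^2\ell\le10\tau r_{\max}^2\ell .
$$

Minkowski's inequality and $\sum_{\ell=1}^L\ell^{-1/2}\le2\sqrt L$ give the first bound.

**Second loop.** Include the first loop in $\mathcal F_0$. Put

$$
\eta=J-\overline\mu_L,\qquad z_k=\omega_k-\omega^*,\qquad f_k(x)=\langle z_k,h(\omega_k,x)\rangle,\qquad B=6\kappa r_{\max}.
$$

On $\Omega$, both $\|h\|$ and $\|\omega-\omega^*\|$ are at most $B$, and $h$ is 2-Lipschitz in $\omega$. Thus $\|f_0\|_\infty\le B^2$, and for $k\ge1$,

$$
\|f_k-f_{k-1}\|_\infty\le3B\|\omega_k-\omega_{k-1}\|\le3\kappa B^2/k .
$$

So the right side of Lemma 4.2 is at most $4\tau\kappa B^2(1+\log K)$.

Since $\omega^*\in\Omega$ and projection is nonexpansive,

$$
(k+1)\|z_{k+1}\|^2-k\|z_k\|^2\le\|z_k\|^2+2\kappa f_k(X_k)+\frac{\kappa^2B^2}{k+1}.\tag{3}
$$

Moreover $\Upsilon h(\omega_k,\cdot)=-Az_k+\eta\,\Upsilon[\phi(s)]$ and $\kappa z^\top Az\ge\|z\|^2$. Therefore

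$$
2\kappa\Upsilon f_k\le-2\|z_k\|^2+2\kappa|\eta|\|z_k\|\le-\tfrac32\|z_k\|^2+2\kappa^2\eta^2 .
$$

Sum (3), take expectations, and use Lemma 4.2 to replace $f_k(X_k)$ by $\Upsilon f_k$:

$$
K\,\mathbb E\|z_K\|^2+\frac12\sum_{k<K}\mathbb E\|z_k\|^2\le2K\kappa^2\,\mathbb E\eta^2+9\tau\kappa^2B^2(1+\log K).
$$

By convexity, the left side is at least $\frac K2\mathbb E\|\overline\omega_K-\omega^*\|^2$. ∎

## E Proof of Theorem 4.6

Put

$$
\Gamma_t=\mathbb E\|\nabla J(\theta_t)\|^2,\qquad D_t=J^*-\mathbb EJ(\theta_t),\qquad\varepsilon=9G_\pi^2(\varepsilon_\mu+\varepsilon_\omega+\mathcal E_{\rm approx}).
$$

Then $0\le D_t\le2r_{\max}$. Also $\Gamma_t<\infty$, since a bounded function with Lipschitz gradient has bounded gradient.

**Comparison.** Write the update as $\theta_{t+1}=\theta_t+\beta_t(g_t+e_t)$, where $g_t=g_{\theta_t}(X_t)$. On every sample path,

$$
\|e_t\|\le G_\pi|\delta_t-\delta^{\theta_t}(X_t)|\le G_\pi\Big(|\widehat\mu_t-J(\theta_t)|+2\|\widehat\omega_t-\omega^*(\theta_t)\|+2\sqrt{\mathcal E_{\rm approx}}\Big).
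$$

By Cauchy–Schwarz, $\mathbb E\|e_t\|^2\le\varepsilon$.

**Ascent.** Theorem 3.1 and Assumption 4.5 give $\mathbb E\langle\nabla J(\theta_t),g_t\rangle=\Gamma_t$ and $\mathbb E\|g_t\|^2\le\Gamma_t+\sigma^2$. By smoothness,

$$
\begin{aligned}
\frac{D_t-D_{t+1}}{\beta_t}&\ge\mathbb E\langle\nabla J(\theta_t),g_t+e_t\rangle-\frac{\rho\beta_t}{2}\mathbb E\|g_t+e_t\|^2\\
&\ge\Gamma_t-\sqrt{\Gamma_t\varepsilon}-\rho\beta_t(\Gamma_t+\sigma^2+\varepsilon).
\end{aligned}
$$

Since $\rho\beta_t\le\frac16$ and $\sqrt{\Gamma_t\varepsilon}\le\frac13\Gamma_t+\frac34\varepsilon$, we obtain

$$
\tfrac12\Gamma_t\le\frac{D_t-D_{t+1}}{\beta_t}+\rho\sigma^2\beta_t+\varepsilon.\tag{4}
$$

**Summation.** We have $\rho\sum_{t<T}\beta_t\le\sqrt T/3$. With the convention $\beta_{-1}^{-1}=0$,

$$
\sum_{t<T}\frac{D_t-D_{t+1}}{\beta_t}\le\sum_{t<T}D_t\big(\beta_t^{-1}-\beta_{t-1}^{-1}\big)\le12\rho r_{\max}\sqrt T .
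$$

So summing (4) gives

$$
\frac1T\sum_{t<T}\Gamma_t\le\frac{24\rho r_{\max}+\sigma^2}{\sqrt T}+2\varepsilon .
$$

This already proves (1) when $\sigma>0$. For the other term of the minimum, multiply (4) by $\beta_t$ before summing. Using $\beta_t\ge\beta_{T-1}$ on the left and $\rho^2\sum_{t<T}\beta_t^2\le(1+\log T)/36$ on the right gives

$$
\frac1T\sum_{t<T}\Gamma_t\le\frac{12\rho\Delta+\sigma^2(1+\log T)/3}{\sqrt T}+4\varepsilon .
$$

This completes (2), and gives (1) when $\sigma=0$. ∎

## F Proof of Proposition 4.7

Let $\beta_t=1/(6\sqrt{t+1})$, and set

$$
M=\Big(\sum_{t<T}\beta_t^2\Big)^{1/2},\qquad r_{\max}=12M\ge2\sqrt{\log T},\qquad\gamma^2=\frac1{M\sqrt T}.
$$

Take $T$ large enough that $1\le M\le\sqrt T$. Below, $O(\cdot)$ hides absolute constants only.

**The objective.** Let $\psi(w)=4w^2/(1+w^2)^2\in[0,1]$. Then $\psi(0)=0$, $\psi(\pm1)=1$, and $\psi'$ vanishes at these three points. Also $(\psi')^2\le16\psi$, and $\psi''$ is bounded. For $\theta=(v,y)\in\mathbb R^T\times\mathbb R$, define

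$$
H(v)=1+\frac1M\sum_{k<T}\beta_k^2\,\psi(v^{(k)}/\beta_k),\qquad F(\theta)=H(v)(2+\sin\gamma y).
$$

We have $1\le H\le2M$ and $\|\nabla H\|^2\le16(H-1)/M\le16$. Hence

$$
1\le F\le r_{\max}/2,\qquad\|\nabla F\|^2\le144H/M+\gamma^2H^2\le146F/M=O(1).\tag{5}
$$

The $vv$, $vy$ and $yy$ blocks of $\nabla^2F$ have norms $O(1/M)$, $O(\gamma)$ and $O(T^{-1/2})$. So $\nabla F$ is 1-Lipschitz for large $T$.

**The decision process.** The states are $\pm1$, the next state is always uniform, and $\phi(s)=s$. The chain mixes in one step, and $A_\theta=1$. The features also meet the further conditions of Qiu et al. [2019]: they have full rank, $n<|\mathcal S|$, and they do not span the constant function $1$.

The actions are $(i,j)\in\{\pm1\}\times\{0,1\}$, with reward $-jr_{\max}$. Put

$$
p_1=F/r_{\max},\qquad p_0=1-p_1,\qquad c_j=F-jr_{\max},
$$

so that $p_1\le\frac12$ and $|c_j|\ge1$. For a smooth function $N$ with $|N|\le\frac12$ and $\|\nabla N\|=O(1)$, chosen below, let

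$$
\pi_\theta(i,j\mid s)=\tfrac12\,p_j\,(1+iN/c_j).
$$

Then $J=-F$, $V^\theta=0$, $\omega^*=0$ and $\delta^\theta=c_j$. Use the exact critic and $\theta_0=0$. All three critic errors vanish, and $\Delta\le2$ because $J^*\le0$ and $F(0)=2$.

Differentiation gives

$$
g_\theta=-\frac{p_{1-j}}{p_j}\nabla F+i\,\frac{\nabla N-N\nabla F/c_j}{1+iN/c_j}.\tag{6}
$$

By (5), the second term is $O(1)$, and the first has mean square at most $2\|\nabla F\|^2/p_1=O(1)$. So $\sigma=O(1)$. Since $\|\nabla\log p_j\|\le\|\nabla F\|$ and $|c_j|\ge1$, also $G_\pi=O(1)$.

**The noise.** Let $u_t$ be the unit vector of coordinate $v^{(t)}$. Define finite sets, which do not depend on $N$, by $Z_0=\{0\}$ and

$$
Z_{t+1}=\Big\{z+\beta_t\Big(iu_t-\frac{p_{1-j}(z)}{p_j(z)}\nabla F(z)\Big):z\in Z_t,\ i=\pm1,\ j\in\{0,1\}\Big\}.
$$

By induction, points of $Z_t$ have $v^{(k)}=\pm\beta_k$ for $k<t$, have $v^{(k)}=0$ for $k\ge t$, and satisfy $\nabla_vF=0$. In particular, the sets are disjoint.

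Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Choose $\nu\in(0,\frac12]$ so that the balls of radius $\nu$ around all these points are disjoint, and set

$$
N(\theta)=\sum_{t<T}\sum_{z\in Z_t}\langle u_t,\theta-z\rangle\,\zeta(\|\theta-z\|/\nu).
$$

Then $|N|\le\frac12$ and $\|\nabla N\|\le1+\|\zeta'\|_\infty$. On $Z_t$ we have $N=0$ and $\nabla N=u_t$. So (6) shows that $\theta_t=(v_t,y_t)\in Z_t$ for every $t$.

**The lower bound.** The ratio $p_{1-j}/p_j$ has conditional mean one, and $|\partial_yF|\le2M\gamma$. Thus

$$
\mathbb E|\gamma y_t|\le2M\gamma^2\sum_{k<T}\beta_k\le\tfrac23 .
$$

Since $\sin^2w\le|w|$, it follows that $\mathbb E\cos^2(\gamma y_t)\ge\frac13$.

For $t\ge T/2$ we have $H(v_t)=1+M^{-1}\sum_{k<t}\beta_k^2\ge M/2$, because the stepsizes decrease. For these $t$,

$$
\mathbb E\|\nabla J(\theta_t)\|^2=\mathbb E\big[\gamma^2H(v_t)^2\cos^2(\gamma y_t)\big]\ge\frac{M}{12\sqrt T}.
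$$

At least a third of the indices $t<T$ satisfy $t\ge T/2$. So the average is at least $M/(36\sqrt T)=r_{\max}/(432\sqrt T)$. ∎
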